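# How fast can the Center find a Walrasian equilibrium from the sign of excess supply when firms look ahead? The case of the resource allocation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Center buys one good from $n\ge2$ firms with private strongly convex costs. Each year it posts a price and learns the sign of the excess supply. Vorontsova, Gasnikov, Ivanova and Nurminsky showed that dichotomy reaches accuracy $\varepsilon$ in $O(\ln(1/\varepsilon))$ years if firms maximize current profit. We let the firms look ahead, with private discount factors that may vary from year to year and are at most $\gamma\in(0,1)$. The Center commits to its rule. Under mild restrictions on the parameters of the problem class we show that: 1) the best deterministic rule needs $\Theta(\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon))$ years in the worst case, so linear convergence is impossible; 2) if the excess supply grows at least linearly away from equilibrium, the leading constant is exactly $1/(2\ln(1/\gamma))$; 3) under the same growth condition, with risk-neutral firms, randomization reduces the time to $\Theta(\ln(1/\varepsilon))$ for the expected error; 4) dichotomy itself can converge to a wrong price. The lower bounds use smooth costs and only one forward-looking firm.

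**Keywords** Walrasian equilibrium, resource allocation, dichotomy, strategic firms, lower complexity bounds

**Mathematics Subject Classification** 90C25, 90C60, 91B24

## Introduction

We consider the one-product resource allocation problem in the form studied by Vorontsova, Gasnikov, Ivanova and Nurminsky [1]. In Section 2 of that paper the firms have separate owners, and the Center searches for the equilibrium price by dichotomy. An iteration is a year, in which the Center buys everything produced at the posted price. The resulting rate is linear, and the authors note that it is optimal for their class.

That analysis, like the later one in [2], assumes that each firm maximizes the profit of the current year. An owner who knows the procedure can instead withhold a little output, cause a shortage, and obtain higher prices in all later years. This is a form of the ratchet effect [3, 4]. We determine how much of the linear rate survives it. Throughout,
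$$\ell=\ln\frac1\varepsilon,\qquad \tau=\frac1{\ln(1/\gamma)},\qquad T=\frac1{1-\gamma},$$
where $\gamma$ bounds the discount factors of the firms.

Section 1 describes the model and bounds what a firm will pay to send a false signal.

Section 2 gives a deterministic rule that needs $(1+o(1))\tau\ell^2/\ln\ell$ years on the class of [1]. It needs half as many if the excess supply grows at least linearly away from equilibrium. The rule delays its reaction to the firms, which is a known device from repeated auctions with a discounting buyer [5, 6]. The closest work is that of Haghtalab, Lykouris, Nietert and Wei [7], who show that a delay of $T\ln(T/\varepsilon)$ rounds makes an agent's responses $\varepsilon$-optimal. Applying such a delay at each step of a binary search gives $O(\ell^2)$ rounds. Search with delayed answers is studied in [8].

Section 3 contains the main result. For $n\ge2$, and under the mild parameter restrictions (7), every deterministic rule that observes the sign needs $(\frac12-o(1))\tau\ell^2/\ln\ell$ years. Under the growth condition this matches Section 2, including the constant. Linear convergence remains impossible if the Center reads $o(\ell)$ bits of the excess supply on a fixed scale. For posted-price auctions, the known regret lower bound adds a term of order $T$ to the myopic bound (see [5] and [7, Section 4.2]). We know of no earlier result showing that a long delay must be paid again and again. The proof combines a hybrid argument, as in Nemirovski's bound for parallel optimization [9], with a continuous form of the isolation argument of [10].

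Section 4 shows that, under the growth condition, suitable random price cuts restore linear convergence of the expected error. For $\gamma\ge1/2$, and under (7), the number of years is optimal up to a factor that depends only on a condition number. The matching lower bound is an envelope argument in the spirit of [11].

Section 5 shows that dichotomy, run without its stopping test, converges to a wrong price on the first test problem of [1] as soon as one firm looks ahead.

The results have the following limits. The Center commits to its rule, and the firms are risk-neutral. The lower bound of Section 3 uses discount factors that are private and vary with time, although only within $[(1-2/\ell)\gamma,\gamma]$. It does not cover a publicly known constant discount factor, or a Center that observes outputs exactly. Without the growth condition our deterministic bounds differ by a factor of two, and we do not know whether randomization helps.

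## 1. The resource allocation problem with forward-looking firms

The Center needs $C>0$ units of the good per year. The cost functions $f_1,\dots,f_n$ are continuous, increasing and $\mu$-strongly convex on $[0,\infty)$. Let $x^*$ be the solution of
$$f(x)=\sum_{k=1}^n f_k(x_k)\to\min,\qquad \sum_{k=1}^n x_k\ge C,\quad x\ge0. \tag{1}$$
For real $p$ put
$$\pi_k(p)=\max_{x\ge0}\{px-f_k(x)\},\qquad \varphi(p)=\sum_{k=1}^n\pi_k(p)-Cp,$$
and let $x_k(p)$ be the maximizer. We use the following standard facts (see [1, Section 1]).

**Proposition 1.** *Each $\pi_k$ is convex and $\pi_k'=x_k$. The function $x_k(\cdot)$ is nondecreasing, $1/\mu$-Lipschitz, and zero for $p\le0$. There is a price $p^*$ with $\varphi'(p^*)=\sum_kx_k(p^*)-C=0$, and $x^*=x(p^*)$.*

All the supplies move in the same direction, so $\|x(p)-x^*\|_1=|\varphi'(p)|$.

The Center knows $n$, $C$, $\mu$, a bound $p_{\max}\ge p^*$, and a number $\varkappa\ge0$ such that
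$$|\varphi'(p)|\ge\varkappa|p-p^*|,\qquad 0\le p\le p_{\max}. \tag{2}$$
The value $\varkappa=0$ gives the class of [1]. By the *growth condition* we mean (2) with $\varkappa>0$. It holds with $\varkappa=\min\{1/L,\,C/p_{\max}\}$ when the marginal costs are $L$-Lipschitz.

### 1.1. Rules of the Center and behaviour of the firms

In year $t=0,1,\dots$ the Center posts a price $p^t\in[0,p_{\max}]$ and buys the outputs $x_k^t\ge0$.

It reads the excess supply $\sum_kx_k^t-C$ on a *scale*. This is a set of $Q$ marks, one of which is $0$, that cuts the line into $Q+1$ closed intervals. The *reading* is an interval containing the excess supply. We call it a *shortage* if the interval lies in $(-\infty,0]$, and a *surplus* otherwise. The case $Q=1$ is observation of the sign. The stopping test of [1] adds the marks $\pm\varepsilon$.

If the excess supply falls on a mark, firm 1 chooses between the two adjacent intervals. This convention ensures that best responses exist in our lower bounds. The upper bounds hold for any way of breaking ties.

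A *rule*, announced in advance, determines $p^t$ from the earlier readings. A *randomized* rule may also use random draws, which are made year by year and become public once made. The rule and the scale may depend on $\varepsilon$.

Firm $k$ has discount factors $\gamma_{k,t}\in[0,\gamma]$. In year $t$ it maximizes the expectation of
$$\sum_{r\ge0}\gamma_{k,t}\cdots\gamma_{k,t+r-1}\,\bigl(p^{t+r}x_k^{t+r}-f_k(x_k^{t+r})\bigr).$$
The Center knows only $\gamma\in(0,1)$. A firm whose factors are all zero is *myopic* and produces $x_k(p^t)$, as in [1]. An *instance* consists of the costs and the discount factors. The firms know the instance and play a subgame perfect equilibrium.

Let $N_{\rm det}(\varepsilon)$ be the least $N$ for which some deterministic rule guarantees
$$\mathbb E\|x^t-x^*\|_1\le\varepsilon\qquad\text{for all }t\ge N \tag{3}$$
in every equilibrium of every instance. Define $N_{\rm rand}(\varepsilon)$ in the same way for randomized rules. Asymptotic notation refers to $\varepsilon\to0$ with $n,C,\mu,p_{\max},\varkappa,\gamma$ fixed.

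### 1.2. The cost of a false signal

Define the *loss* of firm $k$ in year $t$ by
$$e_k^t=\pi_k(p^t)-\bigl(p^tx_k^t-f_k(x_k^t)\bigr).$$
By strong convexity,
$$e_k^t\ge\frac\mu2\bigl(x_k^t-x_k(p^t)\bigr)^2. \tag{4}$$

**Lemma 1.** *Fix the history up to the posting of $p^t$. Suppose that for each $r\ge1$ the values of $\mathbb E\pi_k(p^{t+r})$, over all possible behaviours of the firms from year $t$ on, lie in an interval of length $\omega_r$. Then in equilibrium*
$$e_k^t\le\sum_{r\ge1}\gamma^r\omega_r .$$

**Proof.** The firm can produce $x_k(p)$ at every posted price $p$ from year $t$ on, and so earn $\pi_k(p)$ each year. Any other plan earns $e_k^t$ less in year $t$. It earns at most $\omega_r$ more, in expectation, in year $t+r$. ∎

Our upper bounds use the rationality of the firms only through this lemma. They therefore hold whatever the firms believe about one another.

Both of our rules use the following *grid step*. Let $\Delta=[a,a+w]\subset[0,p_{\max}]$, let $K\ge4$ be an integer, and put $h=w/K$. The Center posts the *probes* $a+h,\dots,a+(K-1)h$ in different years. Let $i$ be the least index for which the probe $a+ih$ gave a surplus, with $i=K$ if there is none. The new interval is
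$$\Delta'=[a',a'+3h],\qquad a'=a+h\min\{\max\{i-2,0\},\,K-3\}.$$

**Lemma 2.** *Let $\theta\ge0$, and suppose that $\Delta$ meets $G=\{p:|\varphi'(p)|\le\theta\}$. If*
$$\sum_k e_k^t\le\max\{\theta h,\ \varkappa h^2/2\}$$
*in every probing year, then $\Delta'$ also meets $G$.*

**Proof.** Put $X=\sum_kx_k^t$. Suppose a reading is false, in the sense that $(p^t-p^*)(X-C)\le0$. Then
$$\varphi(p^t)-\sum_ke_k^t=p^t(X-C)-f(x^t)\le p^*(X-C)-f(x^t)\le\varphi(p^*). \tag{5}$$

The set $G$ is an interval containing $p^*$. Suppose that it lies strictly to the left of $\Delta'$. Then $a'>a$, so $i\ge3$, and the probe $p=a+(i-1)h$ gave a shortage. The segment $[p-h,p]$ lies strictly to the right of $G$. Hence
$$\varphi(p)-\varphi(p^*)\ge\int_{p-h}^p\varphi'(v)\,dv>\max\{\theta h,\ \varkappa h^2/2\},$$
which contradicts (5).

If $G$ lies strictly to the right of $\Delta'$, then $i\le K-2$. The same argument applies to the probe $p=a+ih$, which gave a surplus, and to the segment $[p,p+h]$. ∎

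## 2. Deterministic search for the equilibrium price

### 2.1. Strategy of the Center

Put
$$K=\lceil\ell/\ln\ell\rceil,\qquad w_j=p_{\max}(3/K)^j,\qquad h_j=w_j/K.$$
Let $J$ be the least index with $nw_J/\mu\le\varepsilon/2$. Let $D_j$ be the least nonnegative integer with
$$\gamma^{D_j}\le\frac{\mu\max\{\varepsilon,\varkappa h_j\}}{2nTKp_{\max}}. \tag{6}$$

> **Algorithm 1. Grid search with waiting**
>
> 1. Set $\Delta_0=[0,p_{\max}]$.
> 2. For $j=0,\dots,J-1$: post the $K-1$ probes of $\Delta_j$; then post the left endpoint of $\Delta_j$ for $D_j$ years; then set $\Delta_{j+1}=\Delta_j'$.
> 3. Post the left endpoint of $\Delta_J$ forever.

### 2.2. Estimate of the convergence rate

Consider a probing year of stage $j$. The next $D_j$ prices are already fixed, and all later prices lie in $\Delta_j$. On this interval $\pi_k$ varies by at most $p_{\max}w_j/\mu$. Lemma 1 and (6) give
$$\sum_ke_k^t\le nT\gamma^{D_j}\frac{p_{\max}w_j}{\mu}\le\max\{\varepsilon h_j/2,\ \varkappa h_j^2/2\}.$$

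By Lemma 2, every $\Delta_j$ contains a point where $|\varphi'|\le\varepsilon/2$. The final price $p$ therefore satisfies
$$|\varphi'(p)|\le\varepsilon/2+nw_J/\mu\le\varepsilon .$$
Once the price is constant, Lemma 1 gives $x^t=x(p)$, and (3) holds.

It remains to count the years. We have $J=(1+o(1))\ell/\ln\ell$, so probing takes $O(\ell^2/\ln^2\ell)$ years. By (6),
$$D_j\le\tau\ell+O(\ln K),$$
and if $\varkappa>0$ we also have
$$D_j\le\tau j\ln K+O(\ln K).$$
Summing over $j<J$ proves the following.

**Theorem 1.** *Algorithm 1 uses only the sign of the excess supply. It gives*
$$N_{\rm det}(\varepsilon)\le(1+o(1))\frac{\tau\ell^2}{\ln\ell}\quad\text{if }\varkappa=0,\qquad N_{\rm det}(\varepsilon)\le(1+o(1))\frac{\tau\ell^2}{2\ln\ell}\quad\text{if }\varkappa>0.$$

Thus almost all of the time is spent waiting. We show next that no deterministic rule with the same observations avoids this cost.

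## 3. A lower bound for deterministic rules

For the lower bounds we assume
$$n\ge2,\qquad p_{\max}\ge\frac{4\mu C}{n},\qquad \varkappa\le\frac{n-1}{2\mu}. \tag{7}$$
Every instance satisfies $p_{\max}\ge\mu C/n$ and $\varkappa\le n/\mu$, so the last two restrictions cost at most a factor of four.

After changing the units of the good and of money, we may take $C=n$, $\mu=1/2$, $p_{\max}\ge2$ and $\varkappa\le n-1$. This changes $\varepsilon$ by a constant factor. Put $m=n-1$.

The idea of the proof is as follows. Suppose the equilibrium is known to within $w$. The remaining uncertainty about costs affects a yearly profit by $O(w^2)$, whereas a price change of size $w$ affects it by order $w$. For about $\tau\ln(1/w)$ years, the firm therefore chooses its path almost entirely according to its discount factors. These years test a list of locations that is essentially fixed in advance, so they can shrink $w$ only by a factor of about $\ell$.

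### 3.1. The hard cost functions

Firms $2,\dots,n$ are myopic and have cost $x^2/2$, so each of them produces $p^t$. If firm 1 produces $y^t$, the excess supply is $y^t+mp^t-n$.

Fix a $C^2$ function $\psi$ that vanishes outside $[-1,1]$ and satisfies $\psi(v)=v$ for $|v|\le1/2$. Fix $\alpha\in(0,1/4]$ with $4\alpha\max|\psi''|\le1$. Given widths $w_j$ and shifts $d_j$ with
$$w_0\le\tfrac12,\qquad w_{j+1}\le w_j/4,\qquad |d_j|\le\alpha w_j,$$
define
$$\xi_0=1,\qquad \xi_{j+1}=\xi_j+d_j,\qquad I_j=[\xi_j-w_j,\ \xi_j+w_j],$$
$$F_0(y)=\frac{y^2}2,\qquad F_{j+1}(y)=F_j(y)-\frac nm\,d_jw_j\,\psi\Bigl(\frac{y-\xi_j}{w_j}\Bigr).$$
The widths in this section are unrelated to those of Section 2.

**Lemma 3.**

*(a) Each $F_j$ is increasing, and $1/2\le F_j''\le3/2$.*

*(b) On $I_j$ we have $F_j''=1$, and $F_j'(\xi_j)=(n-\xi_j)/m$.*

*(c) For $i\ge j$, the difference $F_i-F_j$ vanishes outside $I_j$, and*
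$$|F_i-F_j|\le w_j^2/4,\qquad |F_i'-F_j'|\le w_j/2 .$$

**Proof.** The interval $I_{j+1}$ lies in the middle half of $I_j$. The second derivative of $F_{j+1}-F_j$ is at most $1/2$ in absolute value. It vanishes outside $I_j$ and on the middle half of $I_j$. For different $j$, these second derivatives are therefore nonzero on disjoint sets, and $|F_i''-F_j''|\le1/2$.

Since $F_j=F_0$ near zero, (a) follows. Integrating from the nearer endpoint of $I_j$ gives (c). On $I_j$ all the earlier perturbations are linear, so $F_j'(y)=y-\frac nm(\xi_j-1)$. This gives (b). ∎

Thus $f_1=F_j$ gives an admissible instance, with $x_1^*=\xi_j$ and $p^*=(n-\xi_j)/m\le3/2$. Condition (2) holds because of the myopic firms.

Fix a deterministic rule and a scale with $\ln Q=o(\ell)$. Put
$$K=Q^2\ell\ln\ell,\qquad H=Q\ell^3,\qquad w_0=\frac12,\qquad w_1=\frac1{\ell THK},\qquad w_{j+1}=\frac{w_j}K\quad(j\ge1).$$
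Let $J$ be the largest index with $w_J\ge\varepsilon$. Since $\ln(1/w_1)=o(\ell)$, we have $J=(1+o(1))\ell/\ln K$.

The open intervals of radius $\alpha/(2Q)$ around the marks cannot cover a closed interval of length $\alpha$. We can therefore choose $d_0$ so that $\xi_1$ is at distance at least $\alpha/(2Q)$ from every mark. Choose $d_1,\dots,d_{J-1}$ independently, with $d_j$ uniform on $[-\alpha w_j,\alpha w_j]$.

For $1\le j<J$ and a mark $z$, put
$$g_{j,z}(y)=y\,\frac{n+z-y}{m}-F_j(y),\qquad Y_{j,z}=g_{j,z}(\xi_{j+1}).$$
Here $g_{j,z}(y)$ is the profit, under cost $F_j$, from producing $y$ at the price for which the excess supply equals $z$.

By Lemma 3(b), $g_{j,z}'(\xi_j)=(z-\xi_j)/m$, and $|g_{j,z}''|\le3$ on $I_j$. Also $|\xi_j-\xi_1|\le w_1$. For small $\varepsilon$ it follows that
$$|g_{j,z}'|\ge\frac{\alpha}{2nQ}-4w_1\ge\frac\alpha{4nQ}\qquad\text{on }I_j .$$
The function $g_{j,z}$ does not depend on $d_j$. Hence, given $d_1,\dots,d_{j-1}$, the variable $Y_{j,z}$ has a distribution function $\Phi_{j,z}$ with density at most
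$$\frac{2nQ}{\alpha^2w_j}. \tag{8}$$

### 3.2. Random discount factors

Put $\gamma_0=(1-1/\ell)\gamma$. Choose the weights $\beta_t$ independently of one another and of the shifts, with $\beta_t$ uniform on $[(1-1/\ell)\gamma_0^t,\ \gamma_0^t]$. Give firm 1 the discount factors
$$\gamma_{1,t}=\beta_{t+1}/\beta_t\in[(1-2/\ell)\gamma,\ \gamma].$$

A *play* is a sequence of prices, outputs $y^t$ and readings that is consistent with the rule. The set of plays depends neither on the cost of firm 1 nor on $\beta$. With cost $F_j$, firm 1 chooses a play that attains
$$V_j(\beta)=\max\sum_{t\ge0}\beta_t\bigl(p^ty^t-F_j(y^t)\bigr).$$

The maximum is attained. Indeed, the feasible sequences of readings form a compact set in the product topology. The best output for each reading exists and gives a uniformly bounded profit, so the resulting payoff is continuous on that set. The same applies after any history. Hence equilibria exist, and their outcomes are optimal plays.

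The function $V_j$ is convex in $\beta$. Let $\mathbf 1_t$ be the $t$-th unit vector, and put $\rho_t=\gamma_0^t/(\ell H)$. Define the slopes
$$s_{j,t}^-=\frac{V_j(\beta)-V_j(\beta-\rho_t\mathbf 1_t)}{\rho_t},\qquad s_{j,t}^+=\frac{V_j(\beta+\rho_t\mathbf 1_t)-V_j(\beta)}{\rho_t}.$$
By convexity, $s_{j,t}^-\le s_{j,t}^+$.

**Lemma 4.**

*(a) If the payoff of a play under $F_j$ is at least $V_j(\beta)-\eta$, then*
$$s_{j,t}^--\eta/\rho_t\ \le\ p^ty^t-F_j(y^t)\ \le\ s_{j,t}^++\eta/\rho_t .$$

*(b) For every mark $z$,*
$$\mathbb E\bigl[\Phi_{j,z}(s_{j,t}^+)-\Phi_{j,z}(s_{j,t}^-)\bigr]\le1/H .$$

**Proof.** (a) Put $u=p^ty^t-F_j(y^t)$. Using the same play with the perturbed weights gives
$$V_j(\beta\pm\rho_t\mathbf 1_t)\ge V_j(\beta)-\eta\pm\rho_tu .$$

(b) Fix $d_1,\dots,d_{j-1}$ and all the weights except $b=\beta_t$, which is uniform on an interval $[b_0,b_1]$. Then $\Phi_{j,z}$ is fixed. Write $\Psi(b)=\Phi_{j,z}(s_{j,t}^+)$, so that $\Phi_{j,z}(s_{j,t}^-)=\Psi(b-\rho_t)$. Since $0\le\Psi\le1$,
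$$\int_{b_0}^{b_1}\bigl(\Psi(b)-\Psi(b-\rho_t)\bigr)\,db=\int_{b_1-\rho_t}^{b_1}\Psi-\int_{b_0-\rho_t}^{b_0}\Psi\le\rho_t .$$
Divide by $b_1-b_0=\gamma_0^t/\ell=H\rho_t$. ∎

The next lemma shows that the profit of a year reveals whether the output lies in $I_{j+1}$. It is here that we use the finiteness of the scale.

**Lemma 5.** *Let $1\le j<i\le J$. If a play is optimal for $F_i$ and $y^t\in I_{j+1}$, then for some mark $z$*
$$\bigl|p^ty^t-F_j(y^t)-Y_{j,z}\bigr|\le(p_{\max}+5)\,w_{j+1}.$$

**Proof.** Put $\hat p_z=(n+z-\xi_{j+1})/m$. If the excess supply equals a mark $z$, then $p^t=(n+z-y^t)/m$, and so $|p^t-\hat p_z|\le w_{j+1}$.

Otherwise a small change in $y^t$ leaves the reading unchanged, and optimality gives $p^t=F_i'(y^t)$. Lemma 3(b,c), applied with index $j+1$, then gives $|p^t-\hat p_0|\le2w_{j+1}$. In this case take $z=0$.

We have $Y_{j,z}=\hat p_z\xi_{j+1}-F_j(\xi_{j+1})$. On $I_0$, both $y$ and $F_j'(y)$ lie in $[0,3/2]$. In either case the difference is therefore at most
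$$p^t|y^t-\xi_{j+1}|+\tfrac32|p^t-\hat p_z|+\tfrac32|y^t-\xi_{j+1}|\le(p_{\max}+5)\,w_{j+1}.\qquad∎$$

### 3.3. Estimate of the number of years

For $1\le j<J$ put
$$D_j=\Bigl\lfloor\frac{(j-1)\ln K}{\ln(1/\gamma_0)}\Bigr\rfloor,\qquad \bar N=\sum_{j=1}^{J-1}D_j .$$
Then
$$\gamma_0^{-D_j}\le\frac{w_1}{w_j},\qquad D_j\le\tau\ell,\qquad \bar N=(1+o(1))\frac{\tau\ell^2}{2\ln K}. \tag{9}$$

Put $B=p_{\max}+6$. We define years $t_j$ recursively, starting from $t_1=0$. Say that stage $j$ *fails* if
$$s_{j,t}^--Bw_{j+1}\le Y_{j,z}\le s_{j,t}^++Bw_{j+1} \tag{10}$$
for some mark $z$ and some $t$ with $t_j\le t<t_j+D_j$. Put $t_{j+1}=t_j$ if the stage fails, and $t_{j+1}=t_j+D_j$ otherwise. Note that $t_j$ and $s_{j,t}^\pm$ depend only on $\beta$ and $d_1,\dots,d_{j-1}$.

**Lemma 6.** *For $1\le j\le i\le J$, every play that is optimal for $F_i$ has $y^t\notin I_j$ for all $t<t_j$.*

**Proof.** We use induction on $j$. The case $j=1$ is empty. Assume the claim for $j$, and take a play that is optimal for $F_i$, where $i\ge j+1$. Since $I_{j+1}\subset I_j$, it avoids $I_{j+1}$ before year $t_j$. This settles the case where stage $j$ fails, so suppose that the stage does not fail.

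Take also a play that is optimal for $F_j$. Both plays avoid $I_j$ before year $t_j$. By Lemma 3(c), on each of them the payoffs under $F_i$ and $F_j$ differ by at most $Tw_j^2\gamma_0^{t_j}/4$. Hence the payoff of the first play under $F_j$ is at least $V_j(\beta)-\eta$, where
$$\eta=Tw_j^2\gamma_0^{t_j}/2 .$$

For $t_j\le t<t_j+D_j$, (9) gives
$$\frac\eta{\rho_t}\le\frac{\ell TH}2\,w_j^2\,\gamma_0^{-D_j}\le\frac{\ell TH}2\,w_1w_j\le w_{j+1}.$$
If $y^t\in I_{j+1}$ in such a year, Lemmas 4(a) and 5 would imply (10). The stage would then fail, contrary to our assumption. ∎

We now bound the probability of failure. Condition on $\beta$ and $d_1,\dots,d_{j-1}$. By (8), for given $t$ and $z$ the event (10) has probability at most
$$\Phi_{j,z}(s_{j,t}^+)-\Phi_{j,z}(s_{j,t}^-)+\frac{4BnQ}{\alpha^2K}.$$
Sum this over the $Q$ marks and the $D_j$ years of the stage. These years depend on $\beta$, but they are all smaller than $\bar N$. The differences of $\Phi_{j,z}$ are nonnegative, so we may extend their sum to all $t<\bar N$. Lemma 4(b) then gives
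$$\mathbb P(\text{stage }j\text{ fails})\le\frac{Q\bar N}H+\frac{4BnQ^2D_j}{\alpha^2K}=O\Bigl(\frac1{\ln\ell}\Bigr),$$
uniformly in $j$.

It follows that $\mathbb E\,t_J\ge(1-o(1))\bar N$. Fix shifts and weights for which $t_J$ is at least its mean, and let $f_1=F_J$. By Lemma 6, every optimal play has
$$|y^t-x_1^*|>w_J\ge\varepsilon\qquad\text{for all }t<t_J .$$
Since $\ln K=(1+o(1))\ln(Q^2\ell)$, we have proved the main result.

**Theorem 2.** *Assume (7), and let $\ln Q=o(\ell)$. For every deterministic rule there is an instance in which, in every equilibrium, $\|x^t-x^*\|_1>\varepsilon$ in each of the first*
$$(1-o(1))\frac{\tau\ell^2}{2\ln(Q^2\ell)}$$
*years. In this instance all costs satisfy $\mu\le f_k''\le3\mu$, and only one firm is not myopic.*

*In particular, if $Q=\ell^{o(1)}$ (for example, if the Center observes the sign) and $\varkappa>0$, then by Theorem 1*
$$N_{\rm det}(\varepsilon)=(1+o(1))\,\frac{\ln^2(1/\varepsilon)}{2\ln(1/\gamma)\,\ln\ln(1/\varepsilon)} .$$
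*If $Q=\ell^{o(1)}$ and $\varkappa=0$, then $N_{\rm det}(\varepsilon)$ lies between $1-o(1)$ and $2+o(1)$ times this expression.*

So, under (7) and the growth condition, the best error that a deterministic rule can guarantee from signs after $N$ years is
$$\exp\Bigl(-(1+o(1))\sqrt{N\ln N\,\ln(1/\gamma)}\Bigr).$$
The geometric rate of [1] is lost for every $\gamma>0$, however small.

## 4. Randomized search for the equilibrium price

In this section $\varkappa>0$. Let $\chi=n/(\mu\varkappa)\ge1$ be the condition number.

A firm gains from manipulation because it raises future prices. The Center can remove this gain to first order by pairing each price increase with a rare price cut, chosen so that the mean price does not change. The older the increase, the rarer the cut can be.

### 4.1. Strategy of the Center

Put
$$K=\lceil12T\rceil,\qquad q=3/K\le1/4,\qquad D=\lceil2T\ln(4\chi TK^2)\rceil .$$
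Since $\gamma\le e^{-1/T}$,
$$\gamma^{D/2}\le\frac1{4\chi TK^2}\le q. \tag{11}$$

The intervals $\Delta_s=[a_s,a_s+w_s]$ are produced by grid steps from $\Delta_0=[0,p_{\max}]$, so $w_s=p_{\max}q^s$ and $h_s=w_s/K$. Write $c_j=a_{j+1}-a_j\in[0,w_j]$.

Stage $s$ consists of $M=K-1+D$ steps. The first $K-1$ are *probing steps*, with offsets $b=h_s,\dots,(K-1)h_s$. The other $D$ are *waiting steps*, with offset $b=0$.

> **Algorithm 2. Grid search with random price cuts**
>
> In each year, with current stage $s$ and current offset $b$:
>
> 1. Draw independent $\zeta_0,\dots,\zeta_{s-1}$, where $\zeta_j=1-q^{j-s}$ with probability $q^{s-j}$, and $\zeta_j=1$ otherwise.
> 2. Post the price $\bigl[\,b+\sum_{j<s}\zeta_jc_j\bigr]_+$.
> 3. If all $\zeta_j$ equal $1$, record the reading and go to the next step. Otherwise discard the reading and repeat the step.
> 4. After the last step of the stage, set $\Delta_{s+1}=\Delta_s'$.

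We have $\mathbb E\zeta_j=0$ and $\mathbb E\zeta_j^2\le q^{j-s}$. All prices lie in $[0,p_{\max}]$.

With probability at least $1-q/(1-q)\ge2/3$, all $\zeta_j$ equal $1$, and the price is then $a_s+b$. The stage and the step in any given year depend only on the earlier draws. The firms cannot influence them.

### 4.2. Estimate of the convergence rate

Fix a year $t$ of stage $j$, and let $s$ be the stage in year $t+r$. Before truncation at zero, the price in that year is
$$\bar p+\sum_{i=j}^{s-1}\zeta_ic_i,\qquad\text{where}\quad\bar p=b+\sum_{i<j}\zeta_ic_i .$$
The shifts $c_0,\dots,c_{j-1}$ are already fixed in year $t$. The law of $\bar p$ therefore does not depend on what the firms do from year $t$ on.

Condition on everything before year $t+r$ and on that year's $\zeta_0,\dots,\zeta_{j-1}$. The remaining sum is empty if $s=j$. Otherwise it has mean zero and variance at most
$$\sum_{i=j}^{s-1}w_i^2q^{i-s}\le2w_j^2q^{j-s}.$$
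By Proposition 1, $\pi_k([p]_+)=\pi_k(p)$, and $\pi_k$ is convex with a $1/\mu$-Lipschitz derivative. Hence
$$0\le\mathbb E\pi_k(p^{t+r})-\mathbb E\pi_k(\bar p)\le\frac{w_j^2}\mu\,\mathbb E\bigl[q^{j-s}\mathbf 1_{\{s>j\}}\bigr]. \tag{12}$$

Suppose that year $t$ belongs to a probing step. Then $s>j$ implies $r>(s-j)D$, and (11) gives $q^{j-s}\le\gamma^{-r/2}$. In Lemma 1 we may thus take $\omega_r=0$ for $r\le D$, and $\omega_r=w_j^2\gamma^{-r/2}/\mu$ for $r>D$. Using $1-\sqrt\gamma\ge1/(2T)$ and (11), we get
$$e_k^t\le\frac{2T\gamma^{D/2}w_j^2}{\mu}\le\frac{\varkappa h_j^2}{2n}.$$
Lemma 2 with $\theta=0$ now shows that $p^*\in\Delta_s$ for every $s$.

In an arbitrary year of stage $j$ we still have $r\ge(s-j-1)D$. The same computation gives $e_k^t\le2Tw_j^2/(q\mu)$, and by (4)
$$|x_k^t-x_k(p^t)|\le\frac{2w_j}{\mu}\sqrt{T/q}. \tag{13}$$

Now let year $t$ belong to stage $s$. We have $|a_s+b-p^*|\le w_s$. If $\zeta_j\ne1$, this draw lowers the price by at most $\min\{p_{\max},\,c_jq^{j-s}\}$. Given the past, therefore,
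$$\mathbb E|p^t-p^*|\le w_s+p_{\max}\sum_{j<s}\min\{q^{s-j},q^j\}\le4p_{\max}q^{s/2}.$$
Combining this with (13) and $1/q\le13T/3$, we obtain, given the past,
$$\mathbb E\|x^t-x^*\|_1\le9T\,\frac{np_{\max}}\mu\,q^{s/2}. \tag{14}$$

Let $R_t$ be the number of steps completed before year $t$, so that $s=\lfloor R_t/M\rfloor$. Put $\lambda=\ln(1/q)/(2M)\le1$. Then $q^{s/2}\le q^{-1/2}e^{-\lambda R_t}$. Each year completes a step with conditional probability at least $2/3$, so
$$\mathbb Ee^{-\lambda R_t}\le\Bigl(1-\tfrac23(1-e^{-\lambda})\Bigr)^t\le e^{-\lambda t/3}.$$

Finally, $4T\le K/3$ and $\ln(1/q)\ge\ln4$ give
$$M\le13T+2T\bigl(\ln\chi+3\ln(1/q)+\ln9\bigr)\le20T(1+\ln\chi)\ln(1/q).$$
Substituting these bounds into (14) proves the following.

**Theorem 3.** *Let $\varkappa>0$. Algorithm 2 uses only the sign of the excess supply and does not depend on $\varepsilon$. In every equilibrium of every instance,*
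$$\mathbb E\|x^t-x^*\|_1\le20\,T^{3/2}\,\frac{np_{\max}}\mu\,\exp\Bigl(-\frac t{120\,T(1+\ln\chi)}\Bigr)\qquad\text{for all }t\ge0.$$

The errors are summable, so $x^t\to x^*$ almost surely as well.

### 4.3. Optimality of the rate

Assume (7), and use the units and the myopic firms of Section 3. Let a randomized rule, with any scale, satisfy (3) for some $N\ge1$.

Take the costs $F_0$ and $F_1$ of Section 3.1 with $w_0=w$ and $d_0=\alpha w$. The small width $w$ will be chosen below. Let $u_0$ and $u_1$ be the yearly profits of firm 1 at the corresponding Walrasian equilibria.

The function $y(n-y)/m-y^2/2$ is concave, with value $1/2$ and derivative $-1/m$ at $y=1$. Together with Lemma 3(c), this gives
$$u_0=\frac12,\qquad u_1\le\frac12-\frac{\alpha w}m+\frac{w^2}4. \tag{15}$$

Consider two sequences of weights. The first is $\beta_t=\gamma^t$. The second, $\beta'$, agrees with $\beta$ for $t<N$ and equals $\gamma^t/2$ for $t\ge N$. Let $W_i(\cdot)$ be the optimal expected payoff of firm 1 with cost $F_i$. It is attained, since the firm faces a discounted decision problem with finitely many readings to choose from each year. By Lemma 3(c),
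$$|W_0-W_1|\le Tw^2/4\qquad\text{at both }\beta\text{ and }\beta'. \tag{16}$$

Lemma 1, with $\omega_r=p_{\max}^2/\mu$, and (4) bound all equilibrium outputs by a constant. Also, $p^t$ equals the output of firm 2. Hence (3) implies that, for $t\ge N$, the expected profit of firm 1 in year $t$ is within $A\varepsilon$ of $u_i$. The constant $A$ depends neither on $\varepsilon$ nor on $w$.

Apply the strategy that is optimal for $(F_0,\beta')$ at the weights $\beta$. Apply the strategy that is optimal for $(F_1,\beta)$ at the weights $\beta'$. This gives
$$W_0(\beta)-W_0(\beta')\ge\frac{T\gamma^N}2(u_0-A\varepsilon),\qquad W_1(\beta)-W_1(\beta')\le\frac{T\gamma^N}2(u_1+A\varepsilon).$$
Subtracting and using (16), we obtain
$$\gamma^N(u_0-u_1-2A\varepsilon)\le w^2 .$$

Choose $w=4Am\varepsilon/\alpha$. For small $\varepsilon$, (15) gives $u_0-u_1\ge3A\varepsilon$, and so $\gamma^N=O(\varepsilon)$. Together with Theorem 3, this proves the following.

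**Theorem 4.** *Assume (7) and $\varkappa>0$. For every scale,*
$$\tau\ell-O(1)\le N_{\rm rand}(\varepsilon)\le120\,T(1+\ln\chi)\,\ell+O(1).$$

For $\gamma\ge1/2$ we have $T\le2\tau$, so the two bounds differ by a factor that depends only on $\chi$. Comparing with Theorem 2, a Center that observes signs saves a factor of order $\ell/\ln\ell$ by randomizing.

## 5. An example: dichotomy with quadratic costs

Let $n\ge2$, $f_k(x)=x^2/2$ and $C=n$, so that $p^*=1$. Run dichotomy on $[0,2]$, without a stopping test. For $n=10$ this is, up to units, the first test problem of [1], with the initial interval given by the Slater bound of that paper.

Let firm 1 have the constant discount factor $\gamma$, and let the other firms be myopic. The first price is $p^0=1$. By producing $1$, firm 1 incurs no loss and can choose the reading. All prices after a shortage exceed $1$, and all prices after a surplus are below $1$. The first reading is therefore a shortage.

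Let $t_0$ be the least $t$ with $2^{-t}<\gamma/n^2$, and put $\delta=2^{-t_0}\ge\gamma/(2n^2)$. Suppose that years $1,\dots,t_0-1$ all gave a surplus. Then $p^{t_0}=1+\delta$, and firm 1 has two options.

- It can cause a shortage by producing $1-(n-1)\delta$, at a loss of $n^2\delta^2/2$. All later prices then exceed $1+\delta$, and it can produce myopically at these prices.
- It can allow a surplus. The next price is then $1+\delta/2$, and all later prices are below $1+\delta$.

Since $\pi_1(p)=p^2/2$, the first option gains at least $\gamma\delta/2$ in discounted future profit. This exceeds the loss $n^2\delta^2/2$. A shortage therefore occurs in one of the years $1,\dots,t_0$, at a price of at least $1+\delta$. Dichotomy never returns below such a price.

**Proposition 2.** *In every equilibrium of this example, the prices converge to a limit of at least $1+\gamma/(2n^2)$.*

In the units of [1], where $n=10$ and $p^*=100$, a single firm with $\gamma=0.9$ keeps the price above $100.78$ in every year after the initial one.
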